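# Conditioning general quasi-periodic and stationary Gaussian processes with arbitrary gaps in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast exact inference for a quasi-periodic Gaussian process with a general periodic kernel has so far needed a complete record. We remove this requirement. For a record of length $n$ with any kernel, any set of missing values and unequal noise variances, the covariance system can be solved to high accuracy in $\tilde O(n\sqrt\gamma)$ operations, where $\gamma$ is at most one plus the signal-to-noise ratio of a single observation. No smoothness is assumed, no harmonic is discarded, and the condition number does not enter. The same bound holds for every stationary Gaussian series, that is, for Toeplitz-plus-diagonal systems, and for masked lattice fields. At bounded signal-to-noise ratio, the best earlier techniques known to us give $n^{5/4}$ or more. The solver yields imputations, forecasts, conditional simulations, error bars and likelihood ratios. Lowering the exponent of $\gamma$ would improve on conjugate gradients for general sparse sign matrices.

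## 1 Introduction

Records of tides, stellar brightness and physiological rhythms repeat approximately, and they usually have gaps. A Gaussian process handles gaps by conditioning on whatever was observed. This requires a linear solve with the covariance matrix of the observations, and gaps destroy the structure that makes the solve cheap.

Nigam, Srivastava, Marzbanrad and Burke [1] define a quasi-periodic Gaussian process (QPGP) through a structural equation between successive periods. Their model extends that of Li et al. [2] to any periodic kernel. It avoids the truncation to a few harmonics on which state-space methods [3, 4] rest. Its fast formulae need an uninterrupted record, however, and the missing values in their carbon dioxide series are interpolated beforehand. It is natural to ask whether a general kernel, arbitrary gaps and nearly linear cost can be had together.

The question is not special to the QPGP. A stationary series with gaps or unequal noise leads to a Toeplitz-plus-diagonal system, to which superfast Toeplitz solvers do not apply. Such systems are solved in practice by preconditioned iterations [5–8], whose guarantees need regularity of the kernel or of the noise pattern. A general QPGP has no such regularity. Its spectrum is a comb whose many narrow teeth have arbitrary heights.

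This article answers the question whenever the signal-to-noise ratio is bounded. Section 3 states the main theorem, and Section 4 gives the algorithm and its statistical consequences. Section 5 examines the dependence on the signal-to-noise ratio, Section 6 treats other processes, and Section 7 concludes. All proofs are in the supplementary material.

The contributions are as follows.

- A nearly linear time solver for the QPGP with any kernel and any gaps. It also covers noise-free records whose kernel has a white component, uniformly in the between-period correlation.
- The same guarantee for every positive semidefinite Toeplitz matrix plus a positive diagonal matrix, for masked fields and for several seasonal components.
- Prediction and conditional simulation to high accuracy, and log-likelihood ratios to a small fraction of their statistical scale.
- A reduction showing that a better exponent of $\gamma$ would carry over to unstructured sparse systems.

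## 2 Quasi-Periodic Gaussian Processes with Gaps

Write $\mathbf e(x)=e^{2\pi ix}$. A periodic covariance kernel of period $p$ has the form
$$\kappa_p(l)=\sum_{j=0}^{p-1}a_j\,\mathbf e(jl/p),\qquad a_j\ge0 .$$
The circulant matrix $\mathcal K=(\kappa_p(l-l'))$ has eigenvalues $pa_j$.

**Definition 1 (Standard QPGP [1]).** Let $|\omega|<1$. The blocks $\mathbf Y_s=(Y_{sp},\dots,Y_{sp+p-1})$ satisfy
$$\mathbf Y_{s+1}=\omega\mathbf Y_s+\mathbf Z_{s+1},\tag{1}$$
where $\mathbf Y_0\sim N(0,\mathcal K/(1-\omega^2))$ and the $\mathbf Z_s\sim N(0,\mathcal K)$ are all independent.

A record of length $n=kp$ has covariance $\Omega\otimes\mathcal K$, where $\Omega_{ss'}=\omega^{|s-s'|}/(1-\omega^2)$. Each value has variance $\sigma^2=\kappa_p(0)/(1-\omega^2)$.

Let $S\subseteq\{0,\dots,n-1\}$ be arbitrary. For $t\in S$ we observe $X_t$, which is $Y_t$ plus independent Gaussian noise of variance $d_t\ge\tau^2\ge0$. A partial last block and a forecast horizon are simply further gaps. The observations have covariance
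$$\Sigma=(\Omega\otimes\mathcal K)_{SS}+D,\qquad D=\operatorname{diag}(d_t).\tag{2}$$

For a general kernel and bounded $\sigma^2/\tau^2$, earlier methods solve a system in $\Sigma$ at the following costs.

1. The Kalman filter for (1) takes $O(np^2)$ operations.
2. Correcting the complete-data solution requires a dense solve whose order is the number of missing values.
3. Conjugate gradients with the fast Fourier transform (FFT) takes $\tilde O(n^{3/2})$ operations by the condition number bound. The outlier analysis of [9] improves this to $\tilde O(n^{4/3})$.
4. Preconditioning with the $r$ strongest frequencies costs about $(n+r^2)\sqrt{n/r}$, plus a dense factorization. This is at least $n^{5/4}$ for every $r$.

We count expected arithmetic operations, including elementary functions, rounding and random draws. The notation $\tilde O$ hides a fixed power of $\log(n\gamma/\varepsilon)$, where $n$ is the problem size and $\varepsilon$ is the accuracy. For positive definite $H$, put $\|x\|_H^2=x^*Hx$.

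**Definition 2.** A randomized map $\mathcal S$ is an *$\varepsilon$-solver* for $H$ if, for every $r$,
$$E\|\mathcal S(r)-H^{-1}r\|_H^2\le\varepsilon^2\|H^{-1}r\|_H^2 .$$
A randomized map $\mathcal P$ is an *$\eta$-product* for $H$ if, for every $x$,
$$E\|\mathcal P(x)-Hx\|_{H^{-1}}^2\le\eta^2\|x\|_H^2 .$$
Each call uses fresh randomness.

## 3 Nearly Linear Conditioning for the QPGP

Define
$$\gamma=\min\Big\{1+\frac{\sigma^2}{\tau^2},\ \frac{\kappa_p(0)}{\lambda_{\min}(\mathcal K)}\Big\},\tag{3}$$
and assume that it is finite.

**Theorem 1.** *For every period $p$, kernel $\kappa_p$, correlation $\omega$, observation set $S$ and noise matrix $D$, there is an $\varepsilon$-solver for $\Sigma$ that costs $\tilde O(n\sqrt\gamma)$ operations, including all preprocessing.*

The first term of (3) involves the kernel only through its variance. The second involves neither $\omega$ nor the noise, so it applies to the noise-free model of [1]. For instance, if one percent of the variance of $\mathbf Z_s$ is white, then $\gamma\le100$. The condition number of $\Sigma$ can still be of order $p/(1-|\omega|)^2$.

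The proof writes $\Sigma=E_0+BB^*$, where $E_0$ is block diagonal and the columns of $B$ correspond to frequencies. With $A=E_0^{-1/2}B$ and $H=I+A^*A$, Woodbury's identity gives
$$\Sigma^{-1}y=E_0^{-1}(y-Bx),\qquad x=H^{-1}B^*E_0^{-1}y .\tag{4}$$

We use three properties of $A$. For a prime $N$, a *progression* is a sequence
$$t_u=(\alpha u+\beta)\bmod N,\qquad 0\le u<\ell,\quad \ell\le N .$$

**Definition 3.** Let $\gamma\ge1$. Let $A$ have at most $m$ columns, and let its rows be divided into groups $A_0,\dots,A_{N-1}$, some possibly empty, with $N$ prime. We call $A$ *$(m,\gamma)$-admissible* if the following hold.

- **(C1)** $\|A_t\|^2\le\gamma$ for all $t$.
- **(C2)** $A^*A\preceq\operatorname{diag}(\lambda_j)$ for known $\lambda_j\ge0$ with $\sum_j\lambda_j\le\gamma m$.
- **(C3)** There are weights $w_t\ge1$ with $\sum_tw_t\le m$ such that, for any column set $T$, any $x$ supported on $T$ and any progression, the restriction to $T$ of $\sum_uA_{t_u}^*A_{t_u}x$ can be computed within $\delta\|x\|$ in $(|T|+\sum_uw_{t_u})\operatorname{polylog}(m\gamma/\delta)$ operations.

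## 4 Inference strategy

### 4.1 Multilevel fast algorithm

Suppose the noise is inflated by a factor $\mu$. By (C2), at most $\gamma m/\mu$ frequencies then stand above it. By (C1), a fraction of order $\gamma/\mu$ of the rows suffices to estimate a product with the matrix. The inflated system is therefore small in both dimensions, and it preconditions the system with less noise.

The obstacle is that an arbitrary small submatrix of a Fourier matrix has no known multiplication algorithm nearly linear in its dimensions. Independently sampled rows give a good preconditioner that is expensive to apply. Rows along a random progression are cheap to apply, but they are only pairwise independent, which is too weak for the usual matrix concentration bounds.

We avoid the obstacle by never fixing a sampled matrix. Each product uses a new progression drawn from the original record, and only its variance needs to be controlled.

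Let $b=2^{20}$, and let $L$ be the least integer with $b^L\ge N$. Put $\mu_0=1$ and $\mu_i=\gamma b^i$ for $i\ge1$. Let $T_0$ contain all columns, let $T_L=\emptyset$, and set $T_i=\{j:\lambda_j>\mu_i\}$ for $0<i<L$. Define
$$H_i=\mu_iI+(A^*A)_{T_iT_i},\qquad 
\mathcal P_i(x)=\mu_ix+\frac N{\ell_i}\sum_{u<\ell_i}\big(A_{t_u}^*A_{t_u}x\big)_{T_i}.\tag{5}$$

At levels 0 and 1 we use all row groups. At deeper levels $\ell_i=O(N/b^i)$, and $\alpha,\beta$ are independent and uniform modulo $N$. The values of $\ell_i$ and of the repetition counts $q_i$ are fixed in the proof.

**Algorithm 1: Solve$(i,r)$, which approximates $H_i^{-1}r$**

1. If $i=L$, return the empty vector.
2. Set $\chi=9\mu_{i+1}/\mu_i$, $\rho=1-\chi^{-1/2}$ and $x=0$.
3. Repeat $q_i$ times:
   - Set $r'=r-\mathcal P_i(x)$ and $z_{-1}=z_0=0$.
   - For $h=0,\dots,\lceil5\sqrt\chi\rceil-1$, set $g=r'-\mathcal P_i(z_h)$ and
   $$z_{h+1}=z_h+\rho^2(z_h-z_{h-1})+\tfrac13\Big(\text{Solve}(i+1,g_{T_{i+1}})\oplus\mu_{i+1}^{-1}\,g_{T_i\setminus T_{i+1}}\Big).$$
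   - Add the last $z_{h+1}$ to $x$.
4. Return $x$.

**Theorem 2.** *If $A$ is $(m,\gamma)$-admissible, then Solve$(0,\cdot)$ is an $\varepsilon$-solver for $I+A^*A$ and costs $\tilde O(m\sqrt\gamma)$ operations.*

The ingredients have precedents. Recursive preconditioning underlies the Laplacian solver of Spielman and Teng [10]. Chains of increasingly regularized, lower-rank systems are used for dense matrices in [11, 12]. The variance bound behind (5) is familiar from stochastic gradient methods [13]. Random progressions are a tool of sparse Fourier algorithms [14], and we evaluate sums along them by the Taylor method of [15]. The inner loop is an inexact second-order Richardson iteration [16]. What is new is a recursion in which pairwise independence suffices, so that every level keeps a fast transform whatever the spectrum and the gaps.

### 4.2 Prediction and uncertainty quantification

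**Theorem 3.** *Given data $X=y$, each of the following costs $\tilde O(n\sqrt\gamma)$ operations.*

1. *Computing $\hat Y_0,\dots,\hat Y_{n-1}$ such that*
$$E\max_t|\hat Y_t-E(Y_t\mid X=y)|^2\le\varepsilon^2\sigma^2\,y^\top\Sigma^{-1}y .$$
2. *Drawing a path $\tilde Y$ that can be coupled with an exact conditional draw $Y^\circ$ so that*
$$E\max_t|\tilde Y_t-Y_t^\circ|^2\le\varepsilon^2\sigma^2(n+y^\top\Sigma^{-1}y).$$

*With probability at least $0.9$, $O(\delta^{-2}\log n)$ draws give all $n$ conditional standard deviations within a factor $1\pm\delta$, up to an additive error $\varepsilon\sigma$.*

### 4.3 Likelihood ratios

Choosing a period, a kernel or $\omega$ requires differences of log-likelihoods. Consider two QPGP models for the same observation times, with periods at most $n$ and positive noise variances. Let $\gamma$ bound $1+\sigma^2/\tau^2$ for both. Let $\mathcal D$ be the smaller of the two Kullback–Leibler divergences between their laws of $X$.

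**Theorem 4.** *With probability at least $0.9$, the log-likelihood ratio at $y$ can be computed within $\varepsilon(1+\sqrt{\mathcal D})$ in $\tilde O(n\sqrt\gamma/\varepsilon^2)$ operations. Here $\tilde O$ also hides logarithms of $2+\|y\|/\tau$ and of the ratio of the largest to the smallest noise variance.*

Models that are hard to distinguish have $\mathcal D=O(1)$, and the error is then $O(\varepsilon)$. For distant models the error is small compared with the expected log-likelihood ratio, whose magnitude is at least $\mathcal D$ under either model. The estimator combines path sampling [17] with stochastic trace estimation as in [18].

## 5 Dependence on the Signal-to-Noise Ratio

Call a square matrix a *sparse sign matrix* if its entries lie in $\{0,\pm1\}$ and each row and column has at most three nonzero entries. If such a matrix $G$ has order $r$ and $\|G^{-1}\|\le\chi$, then conjugate gradients on the normal equations costs $\tilde O(r\chi)$.

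**Proposition 1.** *Fix $\delta>0$. Solving a system in such a matrix reduces, in $\tilde O(r^{1+\delta})$ operations, to $\tilde O(1)$ solves of the form (2) with $n=O(r^{1+\delta})$ and $\gamma=O(\chi^2)$.*

Theorem 1 therefore recovers the conjugate gradient bound for these unstructured matrices, up to $r^\delta$. Replacing $\sqrt\gamma$ by $\gamma^{1/2-c}$ would give $\tilde O(r^{1+\delta}\chi^{1-2c})$ for all of them. The proposition serves only to calibrate the exponent. It is in the spirit of the completeness results of Kyng and Zhang [19] and the universality of line sums in [20].

## 6 Case Studies

Theorem 2 applies well beyond the QPGP. In the first three cases below, the signal has variance $\sigma^2$ and is observed on an arbitrary subset of $n$ grid points. The noise variances are at least $\tau^2>0$, and $\gamma=1+\sigma^2/\tau^2$.

**Theorem 5.** *The covariance of the observations has an $\varepsilon$-solver of cost $\tilde O(n\sqrt\gamma)$ in each of the following cases.*

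1. ***Stationary series.*** *The signal covariance is any real positive semidefinite Toeplitz matrix, given by its first row.*
2. ***Masked fields.*** *The signal is any stationary field on a discrete torus of fixed dimension.*
3. ***Several seasons.*** *The signal is a sum of a fixed number of independent QPGPs with periods at most $n$.*
4. ***Irregular times.*** *The covariance at real lag $u$ is $\sum_{|j|\le n/2}a_j\mathbf e(ju/n)$, with $a_j=a_{-j}\ge0$ summing to $\sigma^2$. There are $O(n)$ observations at arbitrary times in $[0,n)$. Here $\gamma=1+\sigma^2w$, where $w$ is the largest total noise precision in an interval $[t,t+1)$ with $t$ an integer.*

## 7 Conclusion

At bounded signal-to-noise ratio, gaps and unequal noise change the cost of conditioning a quasi-periodic or stationary Gaussian process by logarithmic factors only. This holds for every kernel and every gap pattern.

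The results have limits. The cost is measured in the length of the record, including its gaps. Very smooth kernels observed without noise have large $\gamma$. Log-determinants are obtained to statistical accuracy, while linear solves are obtained to high accuracy. Finally, the bounds are asymptotic and count arithmetic operations. The constants in the proof are large and unoptimized, and we report no numerical experiments.

## Supplementary Material: Proofs of theoretical results

### Proof of Theorem 2

*Step 1: adjacent levels.* For $i<L$, define on $\mathbb C^{T_i}$ the matrix
$$M_i=3\,(H_{i+1}\oplus\mu_{i+1}I).$$
Split $x=x'+x''$ along $T_{i+1}$ and $T_i\setminus T_{i+1}$. Then $\|Ax''\|^2\le\mu_{i+1}\|x''\|^2$. For $i+1<L$ this follows from (C2). For $i+1=L$ it follows from (C1), since $\|A\|^2\le N\gamma\le\mu_L$. Consequently,
$$x^*H_ix\le2\|Ax'\|^2+3\mu_{i+1}\|x\|^2\le x^*M_ix,$$
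$$\tfrac13x^*M_ix=\|Ax'\|^2+\mu_{i+1}\|x\|^2\le2\|Ax\|^2+3\mu_{i+1}\|x\|^2 .$$
Hence
$$H_i\preceq M_i\preceq9(\mu_{i+1}/\mu_i)\,H_i.\tag{6}$$
A $\theta$-solver for $H_{i+1}$ gives a $\theta$-solver for $M_i$, because the other block is scalar. Also $|T_i|\le m/b^i$ by (C2).

*Step 2: sampled products.* Let $2\le i<L$. Since $N$ is prime, the $t_u$ are uniform and pairwise independent. Thus $E\mathcal P_i(x)=H_ix$, and the variances of the summands in (5) add. By (C1),
$$E\|\mathcal P_i(x)-H_ix\|^2\le\frac N{\ell_i}\sum_t\|A_t^*A_tx\|^2\le\frac{N\gamma}{\ell_i}\|Ax\|^2 .$$
Since $H_i\succeq\gamma b^iI$, this gives
$$E\|\mathcal P_i(x)-H_ix\|_{H_i^{-1}}^2\le\frac N{\ell_ib^i}\,\|x\|_{H_i}^2.\tag{7}$$

Put $\theta=1/(576b)$, $\eta=\theta/6$ and $\ell_i=\lceil4N/(\eta^2b^i)\rceil$. Evaluate the sum by (C3) with $\delta=\eta/(2N)$. Sampling and evaluation each contribute relative error at most $\eta/2$, so $\mathcal P_i$ is an $\eta$-product. Because $b^i<N$, its expected cost is
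$$\tilde O(|T_i|+\ell_im/N)=\tilde O(m/b^i).$$
If the formula gives $\ell_i\ge N$, use all row groups instead, taking $\alpha=1$, $\beta=0$ and $\ell_i=N$. Then $b^i=O(1)$, and the same cost bound holds.

*Step 3: recursion.* For $2\le i<L$, apply Lemma 1 below with $\chi=9b$ and $q_i=16$. We have $4^{-16}+3\eta\le\theta$. Downward induction using (6) shows that Solve$(i,\cdot)$ is a $\theta$-solver for $H_i$.

Each call makes at most $7\cdot16\cdot3\sqrt b\le b/2$ products and recursive calls. Its expected cost $W_i$ therefore satisfies
$$W_i\le\tfrac b2\big(W_{i+1}+\tilde O(m/b^i)\big),\qquad W_L=0 .$$
Summing a geometric series gives $W_2=\tilde O(m)$.

At levels 0 and 1, full products of any required accuracy cost $\tilde O(m)$. If $L>1$, Lemma 1 with $q_1=O(\log 2\gamma)$ gives a $1/(576\gamma b)$-solver for $H_1$ at cost $\tilde O(m)$. If $L=1$, there is nothing to solve at that level. A last application, with $\chi=9\gamma b$ and $q_0=O(\log(2/\varepsilon))$, gives an $\varepsilon$-solver for $H_0$ at cost $\tilde O(m\sqrt\gamma)$. ∎

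**Lemma 1.** *Let $H\preceq M\preceq\chi H$ with $\chi\ge2$. Suppose we have a $\theta$-solver $\mathcal S$ for $M$ and an $\eta$-product $\mathcal P$ for $H$, where $\theta=1/(64\chi)$ and $\eta\le\theta/6$. Then $q$ repetitions of the loop in Algorithm 1 give a $(4^{-q}+3\eta)$-solver for $H$, using at most $7q\sqrt\chi$ calls to each of $\mathcal S$ and $\mathcal P$.*

*Proof.* Write $[v]=(E\|v\|_H^2)^{1/2}$. Consider first the inner loop for a fixed $r'$, normalized so that $\|H^{-1}r'\|_H=1$. The errors $\Delta_h=z_h-H^{-1}r'$ satisfy
$$\Delta_{h+1}=\big((1+\rho^2)I-M^{-1}H\big)\Delta_h-\rho^2\Delta_{h-1}+\zeta_h,$$
where $\zeta_h=\mathcal S(r'-\mathcal P(z_h))-M^{-1}(r'-Hz_h)$.

Let $G_h$ solve the homogeneous recursion with $G_{-1}=0$ and $G_0=I$. Since $\Delta_{-1}=\Delta_0$,
$$\Delta_h=(G_h-\rho^2G_{h-1})\Delta_0+\sum_{h'<h}G_{h-1-h'}\,\zeta_{h'} .\tag{8}$$

The operator $M^{-1}H$ is self-adjoint for the $H$ inner product. Each of its eigenvalues $\lambda$ lies in $[(1-\rho)^2,1]$, so $1+\rho^2-\lambda=2\rho\cos\phi$ for some $\phi\in[0,\pi/2]$. The corresponding eigenvalue of $G_h$ is $\rho^hU_h$, where $U_h=\sin((h+1)\phi)/\sin\phi$. We have
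$$|U_h|\le h+1,\qquad |U_h-U_{h-1}|=\frac{|\cos((h+\frac12)\phi)|}{\cos(\phi/2)}\le\sqrt2 .$$
In the operator norm induced by $\|\cdot\|_H$, and with $v=h/\sqrt\chi$, it follows that
$$\sum_h\|G_h\|\le(1-\rho)^{-2}=\chi,\qquad\|G_h-\rho^2G_{h-1}\|\le e^{-v}(\sqrt2+v).$$
The last expression is always at most $\sqrt2$, and it is at most $1/16$ for $v\ge5$.

Next, $\|\cdot\|_H\le\|\cdot\|_M$ and $\|M^{-1}g\|_M\le\|g\|_{H^{-1}}$. Conditioning on the input of each call therefore gives
$$[\zeta_h]\le\theta\big([\Delta_h]+\eta[z_h]\big)+\eta[z_h].$$
If $[\Delta_h]\le2$, then $[z_h]\le3$ and $[\zeta_h]\le4\theta$. By induction, the sum in (8) has size at most $4\theta\chi=1/16$, and $[\Delta_h]\le2$ for all $h$. After $\lceil5\sqrt\chi\rceil$ steps the error is at most $1/8$. Thus the inner loop is a $\frac18$-solver.

For the outer loop, normalize $\|H^{-1}r\|_H=1$ and let $e=[x-H^{-1}r]$. One repetition replaces $e$ by at most
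$$\eta(1+e)+\tfrac18\big(e+\eta(1+e)\big)\le e/4+2\eta .$$
Starting from $e=1$ proves the claim. ∎

### Proof of Theorem 1

*Step 1: reduction to $H$.* Suppose the vector $x$ in (4) is computed with error $\Delta$. The resulting error in $\Sigma^{-1}y$ has squared $\Sigma$-norm
$$\Delta^*A^*(I+AA^*)A\Delta\le\|H\|\,\|\Delta\|_H^2 .$$
Moreover,
$$\|x\|_H^2\le y^\top E_0^{-1}y\le\|H\|\,y^\top\Sigma^{-1}y,\qquad\|H\|\le1+N\gamma .$$
An $\varepsilon/(1+N\gamma)$-solver for $H$ therefore gives an $\varepsilon$-solver for $\Sigma$. Taking real parts does not increase the error. It remains to find an $(O(n),\gamma)$-admissible factorization for each term of (3).

*Step 2: the first term.* The characters of $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$ are of Fourier type in the sense of Lemma 2 below. To see this, let $P_i=n_1\cdots n_i$ with $P_0=1$. Encode $(l_1,\dots,l_d)$ as $t=\sum_il_iP_{i-1}$, and put $z_i=(t\bmod P_i)/P_i$. Then $l_i/n_i=z_i-z_{i-1}/n_i$. Hence, for integers $0\le j_i<n_i$,
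$$\mathbf e\Big(\sum_i\frac{j_il_i}{n_i}\Big)=\mathbf e\Big(t\sum_i\frac{j_i}{P_i}-\sum_i\frac{j_i}{n_i}z_{i-1}\Big).\tag{9}$$

Summing geometric series gives the circulant embedding
$$\Omega_{ss'}=\sum_{h=0}^{2k-1}c_h\,\mathbf e\Big(\frac{h(s-s')}{2k}\Big),\qquad c_h=\frac{1-(-1)^h\omega^k}{2k\,|1-\omega\mathbf e(h/2k)|^2}\ge0 .$$
Thus $\Sigma=\Phi\operatorname{diag}(a_jc_h)\Phi^*+D$, where $\Phi$ consists of rows of the character table of $\mathbb Z_p\times\mathbb Z_{2k}$. There is at most one row per site, $\|\Phi\|^2\le2n$, and $\sum a_jc_h=\sigma^2$. Lemma 2 applies with $E_0=D$ and $\gamma=1+\sigma^2/\tau^2$.

*Step 3: the second term.* Let $\lambda_*=\lambda_{\min}(\mathcal K)>0$, $\gamma=\kappa_p(0)/\lambda_*$ and $a_j'=a_j-\lambda_*/p\ge0$. Equation (1) gives $\Omega=CC^\top$, where $C$ and $C^\top$ can be applied in $O(k)$ operations.

Group the observations by their phase $l\in\{0,\dots,p-1\}$, and take a prime $N\in[p,2p]$. Let $C_l$ consist of the rows of $C$ for the blocks in which phase $l$ is observed, and let $D_l$ be the corresponding noise matrix. For $x=(x_j)_{j<p}$ with $x_j\in\mathbb C^k$, set
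$$E_{0,l}=\lambda_*C_lC_l^\top+D_l,\qquad B_lx=C_l\sum_j\sqrt{a_j'}\;\mathbf e(jl/p)\,x_j .$$
Then $\Sigma=E_0+BB^*$, and $\|E_{0,l}^{-1/2}C_l\|^2\le1/\lambda_*$.

The Cauchy–Schwarz inequality gives (C1). Parseval's identity gives
$$\|Ax\|^2\le\frac p{\lambda_*}\sum_ja_j'\|x_j\|^2 .$$
These weights sum to at most $\gamma n$ over the $kp$ coordinates, which is (C2).

The matrix $C_lC_l^\top$ is the covariance of a subsampled scalar Markov chain, so its inverse is tridiagonal and explicit. Hence $E_{0,l}^{-1}$ can be applied in $O(k)$ operations. Applying the transform in the proof of Lemma 2 to each of the $k$ coordinates gives (C3), with $w_t=k$.

In both cases, the products with $B$ and $B^*$ in (4) cost $\tilde O(n)$ by the FFT. Theorem 2 completes the proof. ∎

**Lemma 2.** *Fix $c\ge0$. Say that $\Phi$ is of Fourier type if*
$$\Phi_{ij}=\mathbf e\big(\xi_j\,t(i)+f_j\cdot z_i\big),\qquad\xi_j\in\mathbb R,\quad f_j,z_i\in[-1,1]^c,$$
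*where row $i$ has a site $t(i)\in\{0,\dots,m-1\}$. Let such a $\Phi$ have at most $m$ rows and columns, and let $a_j\ge0$ sum to $\sigma^2>0$. Suppose $\gamma\ge1$ satisfies*
$$\sigma^2\sum_{i:\,t(i)=t}d_i^{-1}\le\gamma\ \text{ for all }t,\qquad\sigma^2\|D^{-1/2}\Phi\|^2\le\gamma m .$$
*Then $A=D^{-1/2}\Phi\operatorname{diag}(\sqrt{a_j})$, with rows grouped by site, is $(3m,\gamma)$-admissible.*

*Proof.* Take a prime $N\in[m,2m]$. The first hypothesis bounds the squared Frobenius norm of $A_t$, which gives (C1). The second gives (C2) with $\lambda_j=\gamma ma_j/\sigma^2$.

For (C3), let $w_t$ be one plus the number of rows at site $t$. Given a progression and $j\in T$, write
$$N\xi_j=g_j+f_j',\qquad\ell g_j\alpha/N=h_j+f_j'',$$
with integers $g_j,h_j$ and $|f_j'|,|f_j''|\le\frac12$. For a row $i$ at site $t_u\equiv\alpha u+\beta \pmod N$,
$$\Phi_{ij}=\mathbf e\Big(\frac{g_j\beta}N\Big)\,\mathbf e\Big(\frac{h_ju}\ell\Big)\,\mathbf e\Big(f_j'\frac{t_u}N+f_j''\frac u\ell+f_j\cdot z_i\Big).$$

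The last factor is a product of $c+2$ terms $\mathbf e(vv')$ with $|v|,|v'|\le1$, where $v$ depends only on the column and $v'$ only on the sampled row. Truncate each Taylor series after $R=O(\log(2/\delta'))$ terms. This approximates the submatrix within $\delta'$ entrywise by a sum of $R^{c+2}$ matrices. Each summand is $(\mathbf e(h_ju/\ell))$ with its rows and columns rescaled.

To apply a summand, add the scaled inputs into buckets indexed by $h_j\bmod\ell$, take one FFT of length $\ell$, and scale the outputs. The adjoint reverses these steps. Taking $\delta'=\delta/\operatorname{poly}(m\gamma)$ proves (C3). ∎

### Proof of Theorem 3

Let $\hat u$ approximate $u=\Sigma^{-1}y$ as in Theorem 1. The values $\hat Y_t=\operatorname{Cov}(Y_t,X)\hat u$ are obtained together by FFTs. For any $v$, the Cauchy–Schwarz inequality gives $|\operatorname{Cov}(Y_t,X)v|\le\sigma\|v\|_\Sigma$. Taking $v=\hat u-u$ proves part 1.

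For part 2, simulate an independent copy $(Y',X')$ using (1) and the FFT. By the standard conditioning formula,
$$Y^\circ=Y'+\operatorname{Cov}(Y,X)\Sigma^{-1}(y-X')$$
has the exact conditional law. Apply part 1 to $y-X'$, and note that $E\|y-X'\|_{\Sigma^{-1}}^2\le y^\top\Sigma^{-1}y+n$.

For the standard deviations, use draws with $y=0$ and take their root mean square at each $t$. For exact draws, the claim follows from the chi-square tail bound and a union bound. Running the solver at accuracy $\varepsilon/(10\sqrt n)$ controls the remaining error by Markov's inequality. ∎

### Proof of Theorem 4

Theorem 1 gives the two quadratic forms. It remains to estimate
$$\log\det\Sigma_1-\log\det\Sigma_0=\sum_iv_i,$$
where the $e^{v_i}$ are the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. We have $|v_i|\le V:=1+\log(n\gamma\, d_{\max}/d_{\min})$.

Let $\Sigma_u=(1-u)\Sigma_0+u\Sigma_1$. Concatenate the two matrices $\Phi$ from Step 2 of the proof of Theorem 1. The result is of Fourier type, with the observation time as site, and it has squared norm $O(n)$. The signal-to-noise ratio of $\Sigma_u$ is at most $\gamma$. Hence every $\Sigma_u$ has a solver of cost $\tilde O(n\sqrt\gamma)$.

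Let $\psi(x)=1/(1+e^{-x})$. For $u=\psi(x)$, draw $z\sim N(0,\Sigma_u)$ and put
$$Q_x=u(1-u)\,z^\top\Sigma_u^{-1}(\Sigma_1-\Sigma_0)\Sigma_u^{-1}z .$$
Simultaneous diagonalization shows that $Q_x$ is a sum of independent $\chi_1^2$ variables with coefficients
$$g_i(x)=\frac{u(1-u)(e^{v_i}-1)}{1-u+ue^{v_i}}=\psi(x+v_i)-\psi(x).$$
Our estimator is $h\sum_{x\in h\mathbb Z}Q_x$, with independent draws and $h\le1$.

*Bias.* The Fourier transform of $\psi'$ is $\pi\xi/\sinh\pi\xi$. Poisson summation gives $|h\sum_x\psi'(x+v)-1|\le e^{-1/h}$ for every $v$. Integrating in $v$,
$$\Big|h\sum_xg_i(x)-v_i\Big|\le|v_i|\,e^{-1/h}.$$

*Variance.* Each $g_i$ has constant sign, so $h\sum_x|g_i(x)|\le2|v_i|$. Also $|g_i|\le\min(1,|v_i|/4)$. The variance is therefore
$$2h^2\sum_{i,x}g_i(x)^2\le4h\sum_i\min(|v_i|,v_i^2/4)\le12h\,\mathcal D .$$
The last step holds because the two divergences are $\frac12\sum_i(e^{\pm v_i}-1\mp v_i)$, and
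$$e^v-1-v\ge\frac{v^2}{2+|v|}\ge\tfrac23\min(|v|,v^2/4).$$

*Truncation and solver error.* Let $R=\log(C_0nV/\varepsilon)$ for a large constant $C_0$, and take $h=\min(\varepsilon^2/240,1/R)$. Keep only the nodes with $|x|\le V+R$. Since $|g_i(x)|\le Ve^{V-|x|}$, the total bias is at most $\varepsilon/2$. By Chebyshev's inequality, the fluctuation is at most $\varepsilon\sqrt{\mathcal D}$ with probability at least $0.95$.

Finally, $\pm u(1-u)(\Sigma_1-\Sigma_0)\preceq\Sigma_u$. An $\varepsilon'$-solver thus changes $Q_x$ by at most $3n\varepsilon'$ in expected absolute value. A polynomially small $\varepsilon'$ makes all solver errors total at most $\varepsilon/2$ with probability at least $0.95$. There are $\tilde O(\varepsilon^{-2})$ nodes. ∎

### Proof of Theorem 5

In each case we verify Lemma 2, and then use Theorem 2 and (4). The transform in Lemma 2 also supplies the products in (4). Its errors are amplified by at most $\operatorname{poly}(n\gamma)$, because $I\preceq H\preceq(1+N\gamma)I$.

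*Part 1.* Let $\mathcal T$ be the signal covariance plus $\frac12\tau^2I$, and subtract $\frac12\tau^2$ from each noise variance. We use three published facts.

- If $\varphi$ is the monic Szegő polynomial of degree $n-1$ of the real positive definite Toeplitz matrix $\mathcal T$, then $z\varphi(z)-z^{n-1}\varphi(1/z)$ has $n$ simple zeros $\mathbf e(\xi_j)$ on the unit circle. Moreover, $\mathcal T=\Phi\operatorname{diag}(a_j)\Phi^*$ with $\Phi_{tj}=\mathbf e(\xi_jt)$ and $a_j>0$ [21].
- The polynomial $\varphi$, and the solution of a Vandermonde system or its transpose, can be computed in $O(n\log^2n)$ arithmetic operations [22].
- The zeros of a degree-$n$ polynomial, all lying in the closed unit disc, can be found within $\delta$ in $n\operatorname{polylog}(n/\delta)$ arithmetic operations [23].

Since $a_j\le\mathcal T_{00}\le\gamma\tau^2$ and $\mathcal T\succeq\frac12\tau^2I$, the square matrix $\Phi$ satisfies
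$$\Phi\Phi^*\succeq I/(2\gamma).\tag{10}$$

The weights solve $\sum_ja_j\mathbf e(\xi_jt)=\mathcal T_{t0}$ for $0\le t<n$. By (10), an error in the nodes changes the weights by at most $\operatorname{poly}(n\gamma)$ times as much. Take the positive parts of the real parts of the computed weights. In $\tilde O(n)$ operations we obtain a factorization within $\varepsilon\tau^2/10$ of $\mathcal T$ in norm. This changes the solution by $O(\varepsilon)$ in relative $\Sigma$-norm.

It remains to bound $\|\Phi\|$. Write $n\xi_j=g_j+f_j$ with $g_j$ an integer and $|f_j|\le\frac12$. Then
$$\Phi_{tj}=\mathbf e(g_jt/n)\sum_{q\ge0}\frac{(2\pi if_j)^q(t/n)^q}{q!}.\tag{11}$$
The columns sharing a value of $g_j\bmod n$ are within $ne^\pi\pi^R/R!$, in norm, of a matrix of rank at most $R$. By (10), there are $O(\log 2n\gamma)$ such columns. Applying Parseval's identity to each term of (11) now gives $\|\Phi\|^2=O(n\log 2n\gamma)$. Lemma 2 applies with $m=\tilde O(n)$ and $O(\gamma)$ in place of $\gamma$.

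*Part 2.* The covariance is diagonalized by the character table, which has squared norm $n$ and is of Fourier type by (9).

*Part 3.* Concatenate the matrices $\Phi$ of the components, as in the proof of Theorem 4.

*Part 4.* For an observation at time $u_i$, take $t(i)=\lfloor u_i\rfloor$ and $z_i=u_i-t(i)$. Put $\xi_j=f_j=j/n$. Expanding $\mathbf e(f_jz_i)$ in its Taylor series and using Parseval's identity gives $\|D^{-1/2}\Phi\|\le e^\pi\sqrt{2nw}$. Lemma 2 applies with $m=O(n)$. ∎

### Proof of Proposition 1

The class of sparse sign matrices is closed under transposition, so we solve $G^\top x=f$. Fix an odd $d\ge7$ with $1/(d-1)\le\delta$. All constants may depend on $d$.

*The kernel.* Choose distinct primes $q_1,\dots,q_d\in[q,2q]$, where $q=\lceil C_0r^{1/(d-1)}\rceil$ and $C_0$ is large. Put $p=\prod_iq_i$, and identify $\mathbb Z_p$ with $\prod_i\mathbb Z_{q_i}$. A *line* is a set obtained by fixing all coordinates but one. The kernel $\kappa_p(t)=\#\{i:(p/q_i)\mid t\}$ satisfies
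$$c^\top\mathcal Kc=\sum_{\text{lines}}\Big(\sum_{t\in\text{line}}c_t\Big)^2 .$$
Two points that differ in every coordinate span a *box* of $2^d$ corners. Alternating signs on its corners give a null vector of $\mathcal K$.

*The boxes.* Draw independent uniform *anchors* in $\mathbb Z_p$: two for each row $e$ of $G$, and one, called $z_v$, for each column $v$. The two anchors of row $e$ span its row box. For each $G_{ev}\ne0$, choose a corner of sign $G_{ev}$ as a *port*, so that the ports of a box differ pairwise in at least two coordinates. Each port spans a further box with $z_v$.

A corner is described by a word whose $i$th letter names the anchor supplying its $i$th coordinate. Call it a bad event if two words differ outside some position $i$ while their corners agree outside coordinate $i$. Such an event involves at most six anchors and has probability at most $1/q$. The probability is at most $q^{1-d}$ if the two words share no anchor.

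Each anchor occurs in $O(1)$ words. The bad events involving it therefore have total probability $O(1/q+rq^{1-d})\le1/24$. So the events sharing an anchor with any given bad event have total probability at most $1/4$. Under this condition, the Moser–Tardos algorithm [24] avoids all bad events after an expected number of resamplings at most four times their total probability, which is $O(r)$. Violations are found using a table of the lines.

Without bad events, corners coincide or are collinear only when their words force it. Inspecting the words gives two facts. No line contains two points from among the ports and the $z_v$. A line meets two different boxes only if it passes through a port or a $z_v$ common to both.

*The gaps.* Let $\Gamma_e$ contain the corners of the boxes belonging to row $e$, other than the ports and the $z_v$. Put $S=\bigcup_e\Gamma_e$ and $Z=\{z_v\}$.

Add the signed boxes of row $e$ so that they cancel at the ports. The result is a null vector $\nu_e$ that equals $\pm1$ on $\Gamma_e$, equals $G_{ev}$ at $z_v$, and vanishes elsewhere. If $G^\top x=f$, then $c=\sum_ex_e\nu_e|_S$ solves
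$$\mathcal K_{SS}\,c=-\mathcal K_{SZ}f,$$
and $x$ can be read off from $c$.

*Conditioning.* Join two points of $\Gamma_e$ if they have opposite signs in $\nu_e$ and their line contains no other point of $S$. This graph is connected. Indeed, a $d$-cube stays connected after three corners are deleted, and the lines through the ports link the boxes.

The graphs have bounded size. Hence every $c$ supported on $S$ can be written as
$$c=\sum_ex_e\nu_e|_S+c',\qquad\|c'\|^2=O(c^\top\mathcal Kc).$$
The first summand has $\mathcal K$-energy $d\|G^\top x\|^2$. Each line contains at most three points of $S$, so $\|\mathcal K_{SS}\|=O(1)$. It follows that $\|G^\top x\|^2=O(c^\top\mathcal Kc)$, and therefore $\|c\|^2=O(\chi^2)\,c^\top\mathcal Kc$.

Take $k=1$, $\omega=0$ and $D=\tau^2I$, with $\tau^2$ a small constant times $\chi^{-2}$. Then $n=O(r^{1+\delta})$, $\gamma=O(\chi^2)$ and $\mathcal K_{SS}\preceq\Sigma\preceq2\mathcal K_{SS}$. Lemma 1 turns a solver for $\Sigma$ into one for $\mathcal K_{SS}$ with $\tilde O(1)$ calls. ∎
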